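# A Short Proof of the Chebyshev-Cantelli PAC-Bayes-Bennett Bound for the Weighted Majority Vote

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the Chebyshev-Cantelli PAC-Bayes-Bennett bound of Wu et al. (2021). The original derivation joins two PAC-Bayesian inequalities, one of which rests on the entropy method. We replace both by one exponential inequality for the sample mean and sample variance, which Hölder's inequality reduces to a sample of size two. For every fixed offset $\mu$ and every parameter grid, this gives the bound with a slightly smaller logarithmic term. The published statement also asserts that the bound holds for all $\mu$ simultaneously, which the published proof does not establish. We prove that assertion for grids with at least $n/2+\sqrt n$ points, where $n$ is the sample size. For smaller grids we obtain it only with a larger logarithmic term or for a restricted set of posteriors.

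## 1 Introduction

A weighted majority vote can be much more accurate than its voters when they err on different examples. Second order bounds capture this by looking at pairs of voters. The C-bounds (Lacasse et al., 2007; Germain et al., 2015) do so through the Chebyshev-Cantelli inequality, and the tandem bound (Masegosa et al., 2020) through a second moment. Wu et al. (2021) connected the two by adding an offset $\mu$ to the tandem loss. Their title result, the CCPBB bound (their Theorem 15), controls the risk of the vote by the empirical mean and variance of this loss.

Their proof has two branches. The first is a PAC-Bayes-Bennett inequality, which involves the true variance. The second is a PAC-Bayesian bound on that variance by Tolstikhin and Seldin (2013), and most of the work lies there. It needs the self-bounding property of the sample variance, which Maurer and Pontil (2009) derive from a fourth moment inequality. It also needs a concentration theorem for self-bounding functions, proved by the entropy method (Maurer, 2006). A union bound joins the branches.

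The shorter routes to variance-sensitive bounds that we know of lead to different inequalities. Mhammedi et al. (2019) use a second moment that is not centered at the sample mean. Jang et al. (2023) reach the sample variance by coin betting, but pay a $\ln\sqrt n$ term and recover the earlier bound only up to constants. Wu and Seldin (2022) split the loss into two binary parts and obtain a kl-type bound.

Our contributions are as follows.

1. We prove an exponential inequality that contains the sample variance from the start (Lemma 3). It needs only Taylor's formula, convexity and Hölder's inequality.
2. We deduce the CCPBB bound for every fixed offset and every grid (Theorem 6). The true variance is never estimated, so the second branch of the original proof disappears, along with a factor 2 in the logarithm.
3. We prove a version that holds for all offsets at once and needs no grid (Theorem 7). It implies the published statement verbatim for large grids. We do not settle the simultaneous statement for small grids.

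## 2 Problem setup

We keep the notation of Wu et al. (2021) and assume all functions to be measurable.

**Classification and voting.** The sample $S$ consists of $n\ge2$ independent draws from a distribution $D$ on $\mathcal X\times\mathcal Y$, with $\mathcal Y$ finite. For a hypothesis $h\in\mathcal H$, write $e_h=\mathbb 1(h(X)\ne Y)$. Given a distribution $\rho$ on $\mathcal H$, the vote $\mathrm{MV}_\rho$ outputs a label of largest $\rho$-weight, and $L(\mathrm{MV}_\rho)$ is its error probability. We write $\rho^2=\rho\times\rho$. Throughout, we fix $\delta\in(0,1)$ and a prior $\pi$ on $\mathcal H$ that does not depend on $S$.

**Tandem loss with an offset.** For $\mu<0.5$, the loss of a pair $(h,h')$ is $\ell_\mu=(e_h-\mu)(e_{h'}-\mu)$. Its expectation, sample mean and unbiased sample variance are $L_\mu$, $\hat L_\mu$ and $\hat{\mathbb V}_\mu$, with the arguments $h,h',S$ suppressed. When $e_h+e_{h'}$ equals $0$, $1$ or $2$, the value of $\ell_\mu-\mu^2$ is $0$, $-\mu$ or $1-2\mu$, respectively. The last value is the largest, so the range of $\ell_\mu$ has length $K_\mu=\max\{1-\mu,1-2\mu\}$.

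## 3 A review of the CCPBB bound

The starting point is an oracle bound, which we include with its original argument.

**Theorem 1** (Wu et al., 2021). *For all $\rho$ and $\mu<0.5$,*
$$(0.5-\mu)^2L(\mathrm{MV}_\rho)\le\mathbb E_{\rho^2}[L_\mu].$$

*Proof.* We have $\mathbb E_{\rho^2}[\ell_\mu]=(\mathbb E_\rho[e_h]-\mu)^2\ge0$. When the vote errs, $\mathbb E_\rho[e_h]\ge0.5$, so this square is at least $(0.5-\mu)^2$. Take the expectation over $D$. ∎

Let $\phi(x)=e^x-x-1$. For $\gamma>0$ and $\lambda\in\big(0,\frac{2(n-1)}n\big)$, put $\theta=\frac{\lambda n}{2(n-1)}\in(0,1)$. The CCPBB bound with complexity term $C$ is
$$
L(\mathrm{MV}_\rho)\le\frac1{(0.5-\mu)^2}\left(\mathbb E_{\rho^2}[\hat L_\mu]+\frac C{\gamma n}+\frac{\phi(\gamma K_\mu)}{\gamma K_\mu^2}\left(\frac{\mathbb E_{\rho^2}[\hat{\mathbb V}_\mu]}{1-\theta}+\frac{K_\mu^2\,C}{n\lambda(1-\theta)}\right)\right).\tag{1}
$$
The right side increases with $C$. Wu et al. fix a grid of $k=k_\gamma k_\lambda$ pairs $(\gamma,\lambda)$ and take
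$$C=2\,\mathrm{KL}(\rho\|\pi)+\ln\frac{2k}\delta.\tag{2}$$
Their Theorem 15 states that, with probability at least $1-\delta$, inequality (1) holds for all $\rho$, all grid points and all $\mu<0.5$.

**The quantifier over $\mu$.** The published proof applies two inequalities for a fixed loss, their Theorems 9 and 13, to $\ell_\mu$. The resulting event depends on $\mu$, so the proof covers an offset chosen before the sample is drawn. It gives no argument for intersecting these events over all $\mu$. Their other empirical bound, Theorem 12, is unaffected, because its events do not involve $\mu$. We therefore treat a fixed offset and all offsets separately.

We also need the standard change of measure. For distributions $P,Q$ and a function $f$ bounded from below,
$$\mathbb E_Q[f]\le\mathrm{KL}(Q\|P)+\ln\mathbb E_P[e^f].\tag{3}$$
When the divergence is finite, this is Jensen's inequality for $f-\ln\frac{dQ}{dP}$ under $Q$.

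**Lemma 2** (Change of measure for pairs). *Let $f(h,h',S)$ be bounded from below, with $\mathbb E_S[e^f]\le A$ for every pair $(h,h')$. Then with probability at least $1-\delta$, for all $\rho$,*
$$\mathbb E_{\rho^2}[f]\le2\,\mathrm{KL}(\rho\|\pi)+\ln\frac A\delta.$$

*Proof.* By Tonelli's theorem and Markov's inequality, $\mathbb E_{\pi^2}[e^f]\le A/\delta$ with probability at least $1-\delta$. Apply (3), noting that $\mathrm{KL}(\rho^2\|\pi^2)=2\,\mathrm{KL}(\rho\|\pi)$. ∎

## 4 Main contributions

We prove two inequalities. The first is used for a fixed offset and the second for all offsets. Both concern a quantity in an interval of length $b$, and both use a parameter $u>0$ and the number $\eta$ defined by
$$\frac1\eta=\frac1{2u}+b.\tag{4}$$
Dividing the quantity by $b$ and replacing $(u,\eta)$ by $(ub,\eta b)$ reduces either statement to $b=1$. In that case $\eta\in(0,1)$, and
$$\psi:=-\eta-\ln(1-\eta)=\sum_{j\ge2}\frac{\eta^j}j\le\frac{\eta^2}{2(1-\eta)}=\eta u.\tag{5}$$

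**Lemma 3** (Exponential inequality with the sample variance). *Let $W_1,\dots,W_n$ be i.i.d. with mean $m$ and values in an interval of length $b$. Let $\hat m$ be their sample mean and $\hat V$ their unbiased sample variance. Then for every $u>0$,*
$$\mathbb E\Big[e^{n\eta(m-\hat m-u\hat V)}\Big]\le1.$$

*Proof.* Assume $b=1$ and, after a shift, $m=0$. Put
$$g_{ij}=\exp\big(-\eta(W_i+W_j)-\psi\,(W_i-W_j)^2\big).$$

*Reduction to two observations.* Since $\hat V=\frac1{n(n-1)}\sum_{i<j}(W_i-W_j)^2$,
$$
\mathbb E\Big[e^{-n\eta\hat m-n\psi\hat V}\Big]=\mathbb E\Big[\prod_{i<j}g_{ij}^{1/(n-1)}\Big]\le\prod_{i<j}\big(\mathbb E[g_{ij}]\big)^{1/(n-1)}.\tag{6}
$$
To see the inequality, integrate out $W_1,\dots,W_n$ in turn. At each step the current variable occurs only in the $n-1$ factors that carry its index. Hölder's inequality with $n-1$ equal exponents moves its expectation inside the power in each of those factors. By (5) and (6), it remains to show that $\mathbb E[g_{12}]\le1$.

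*Two observations.* Let $\Lambda(t)=\ln\mathbb E[e^{-tW_1}]$. Let $\mathbb E_t$ denote expectation when the $W_i$ are independent and the law of each is reweighted by $e^{-tW_i-\Lambda(t)}$. Then $v(t):=\Lambda''(t)$ is the variance of $W_1$ under $\mathbb E_t$. As $W_1-\mathbb E_t[W_1]\le1$,
$$v'(t)=-\mathbb E_t\big[(W_1-\mathbb E_t[W_1])^3\big]\ge-v(t).$$
Thus $e^tv(t)$ is nondecreasing. Since $\Lambda(0)=\Lambda'(0)=0$, Taylor's formula gives
$$
\Lambda(\eta)=\int_0^\eta s\,v(\eta-s)\,ds\le v(\eta)\int_0^\eta se^s\,ds=v(\eta)\big(1-(1-\eta)e^\eta\big)=v(\eta)\big(1-e^{-\psi}\big).
$$
By convexity, $e^{-\psi z}\le1-(1-e^{-\psi})z$ for $z\in[0,1]$. Take $z=(W_1-W_2)^2$, for which $\mathbb E_\eta[z]=2v(\eta)$. Then
$$
\mathbb E[g_{12}]=e^{2\Lambda(\eta)}\,\mathbb E_\eta\big[e^{-\psi z}\big]\le e^{2\Lambda(\eta)}\big(1-2\Lambda(\eta)\big)\le1.\qquad∎
$$

The coefficient $\psi$ comes from Fan et al. (2015), and Mhammedi et al. (2019) brought it into PAC-Bayesian analysis. The reduction of a U-statistic to its kernel goes back to Hoeffding (1963), and Peel et al. (2010) used U-statistics to estimate variances in Bernstein-type bounds. Inequality (6) is a case of the generalized Hölder inequality of Finner (1992). It avoids the rounding $\lfloor n/2\rfloor$ in Hoeffding's argument, which Ai et al. (2026) remove for finite populations. Bounding a third derivative by the second is the self-concordance device of Bach (2010). The step we have not seen before is to place the mean and the variance in a single kernel.

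The coefficient $\psi$ in (6) cannot be lowered. If it is replaced by $c$ and the $W_i$ are centered Bernoulli($p$) variables, the left side equals $1+np(\eta-1+e^{-\eta-c})+O(p^2)$. For $c<\psi$ this exceeds 1 when $p$ is small.

The same calculation recovers the oracle PAC-Bayes-Bennett inequality (Wu et al., 2021, Theorem 9), although we do not need it. Indeed, we also have $v'\le v$, so for every $\gamma>0$,
$$\Lambda(\gamma)\le v(0)\int_0^\gamma(\gamma-t)e^t\,dt=\phi(\gamma)\,v(0).$$
Their theorem follows by independence, Markov's inequality, (3) and rescaling.

The second inequality is deterministic.

**Lemma 4.** *Let $q$ and $\hat q$ be distributions on a finite set, and let $w$ map that set into an interval of length $b$. Then for every $u>0$,*
$$\mathbb E_q[w]\le\mathbb E_{\hat q}[w]+u\,\mathrm{Var}_{\hat q}[w]+\Big(\frac1{2u}+b\Big)\mathrm{KL}(\hat q\|q).$$

*Proof.* Assume $b=1$ and, after a shift, $\mathbb E_{\hat q}[w]=0$. Then $|w|\le1$, and the power series of the logarithm gives $\ln(1-\eta w)\ge-\eta w-\psi w^2$. By (3),
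$$
-\psi\,\mathrm{Var}_{\hat q}[w]\le\mathbb E_{\hat q}[\ln(1-\eta w)]\le\mathrm{KL}(\hat q\|q)+\ln\big(1-\eta\,\mathbb E_q[w]\big)\le\mathrm{KL}(\hat q\|q)-\eta\,\mathbb E_q[w].
$$
Rearrange and use (4) and (5). ∎

The bound on the logarithm is again that of Fan et al. (2015). The argument is close to the log-wealth relaxations of Jang et al. (2023).

## 5 From oracle to empirical bounds

We first show that the two parameters in (1) can be merged into one.

**Lemma 5.** *Let $C\ge0$ and $u=\frac{\phi(\gamma K_\mu)}{\gamma K_\mu^2(1-\theta)}$. Then (1) follows from*
$$\mathbb E_{\rho^2}[L_\mu]\le\mathbb E_{\rho^2}[\hat L_\mu]+u\,\mathbb E_{\rho^2}[\hat{\mathbb V}_\mu]+\Big(\frac1{2u}+K_\mu\Big)\frac Cn.\tag{7}$$

*Proof.* By Theorem 1 and the choice of $u$, we only need to compare the coefficients of $C/n$. From $\phi(x)\ge x^2/2$ for $x\ge0$ we get $\gamma\le2u(1-\theta)$. Also $\lambda\le2\theta$. Hence
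$$
\frac1\gamma+\frac{uK_\mu^2}\lambda\ \ge\ \frac{1+\theta}{2u}+\frac{uK_\mu^2}{2\theta}\ \ge\ \frac1{2u}+K_\mu,
$$
using $\frac1{1-\theta}\ge1+\theta$ and then the inequality of arithmetic and geometric means. ∎

**Theorem 6** (CCPBB bound). *Fix $\mu<0.5$ and any grid of $k$ pairs $(\gamma,\lambda)$. With probability at least $1-\delta$, inequality (1) holds for all $\rho$ and all grid points with*
$$C=2\,\mathrm{KL}(\rho\|\pi)+\ln\frac k\delta,$$
*and hence also with the larger value (2).*

*Proof.* For a grid point, take $u$ from Lemma 5 and $\eta$ from (4) with $b=K_\mu$. By Lemma 3, the function $f=n\eta(L_\mu-\hat L_\mu-u\hat{\mathbb V}_\mu)$ satisfies $\mathbb E_S[e^f]\le1$ for every pair of hypotheses. Lemma 2, with $\delta/k$ in place of $\delta$, gives (7) for all $\rho$. Take a union bound over the grid and apply Lemma 5. ∎

This proves everything that the published argument for the CCPBB bound establishes.

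To cover all offsets at once, we need an event that does not mention $\mu$. Every $\ell_\mu$ is a function of the same ternary variable $e_h+e_{h'}$, so we control the empirical distribution of that variable. This is the counting argument behind the PAC-Bayes-kl inequality (Seeger, 2002; Maurer, 2004), which Adams et al. (2024) apply to several error types. Define
$$\xi_r(n)=\sum_{n_1+\dots+n_r=n}\frac{n!}{n_1!\cdots n_r!}\prod_{j=1}^r\Big(\frac{n_j}n\Big)^{n_j},$$
where the $n_j$ are nonnegative integers and $0^0=1$. Each summand is a probability, so $\xi_3(n)\le\binom{n+2}2$. For a better constant we quote two facts: $\xi_3(n)=\xi_2(n)+n$ (Kontkanen and Myllymäki, 2007), and $\xi_2(n)\le2\sqrt n$ (Maurer, 2004; Germain et al., 2015). Together they give $\xi_3(n)\le n+2\sqrt n$.

**Theorem 7** (All offsets, no grid). *With probability at least $1-\delta$, inequality (1) holds simultaneously for all $\mu<0.5$, all $\rho$, all $\gamma>0$ and all $\lambda\in\big(0,\frac{2(n-1)}n\big)$ with*
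$$C=2\,\mathrm{KL}(\rho\|\pi)+\ln\frac{n+2\sqrt n}\delta.$$
*On the same event, for all $\mu<0.5$ and all $\rho$,*
$$
L(\mathrm{MV}_\rho)\le\frac1{(0.5-\mu)^2}\left(\mathbb E_{\rho^2}[\hat L_\mu]+\sqrt{\frac{2C\,\mathbb E_{\rho^2}[\hat{\mathbb V}_\mu]}n}+\frac{K_\mu C}n\right).\tag{8}
$$
*In particular, Theorem 15 of Wu et al. (2021) holds as published whenever $k\ge n/2+\sqrt n$.*

*Proof.* For a pair $(h,h')$, let $q$ be the law of $e_h+e_{h'}$ on $\{0,1,2\}$, and let $\hat q$ be its empirical law on $S$. The counts $(n_0,n_1,n_2)$ occur with probability $\frac{n!}{n_0!n_1!n_2!}\prod_jq_j^{n_j}$. When this probability is positive, they give $e^{n\mathrm{KL}(\hat q\|q)}=\prod_j(n_j/n)^{n_j}\big/\prod_jq_j^{n_j}$. Summing over the counts,
$$\mathbb E_S\big[e^{n\mathrm{KL}(\hat q\|q)}\big]\le\xi_3(n)\le n+2\sqrt n.$$
By Lemma 2, with probability at least $1-\delta$, for all $\rho$,
$$\mathbb E_{\rho^2}[\mathrm{KL}(\hat q\|q)]\le C/n.\tag{9}$$
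This event involves none of $\mu,\gamma,\lambda$. Apply Lemma 4 to $w=\ell_\mu$, use $\mathrm{Var}_{\hat q}[\ell_\mu]=\frac{n-1}n\hat{\mathbb V}_\mu\le\hat{\mathbb V}_\mu$, and average over $\rho^2$. Together with (9), this gives (7) for all $\mu<0.5$ and all $u>0$. Lemma 5 then gives (1). Taking the infimum over $u$ in (7) and applying Theorem 1 gives (8). Finally, if $2k\ge n+2\sqrt n$, then $C$ is at most the value (2). ∎

For example, at $n=5000$ and $\delta=0.05$ the grids in Appendix D of Wu et al. have about 6000 points, and the condition asks for 2571. Appendix A below gives a second sufficient condition, which does not involve $n$.

## 6 Discussion

The sample mean and the sample variance are both averages over pairs of observations. Treating them as one average reduces the concentration step of the CCPBB bound to an inequality for two observations. The proof needs no entropy method, no self-bounding property and no separate estimate of the variance. In addition, inequality (8) dispenses with the parameter grid, a direction suggested by Wu et al.

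One case of the published statement remains open here. For $k<n/2+\sqrt n$, we have neither a proof of nor a counterexample to the claim that (1) holds with the complexity term (2) for all $\mu$ and all $\rho$ simultaneously. For such grids, Theorem 6 keeps the published constant for a fixed offset, and Theorem 7 covers all offsets with $n+2\sqrt n$ in place of $2k$.

## A All offsets under a condition that does not involve the sample size

**Theorem 8.** *Let $k\ge4$ and let $C$ be given by (2). With probability at least $1-\delta$, inequality (1) holds simultaneously for all $\mu<0.5$, all admissible $\gamma$ and $\lambda$, and all $\rho$ for which $C\le\sqrt k$.*

*Proof.* Agrawal (2020) proves that the empirical law $\hat q$ of $n$ independent draws from a distribution $q$ on three points satisfies $\mathbb E[e^{\beta n\mathrm{KL}(\hat q\|q)}]\le(1-\beta)^{-2}$ for all $\beta\in[0,1)$. Take $\beta=1-e/\sqrt{2k}$, which is positive because $k\ge4$. By Lemma 2 with $A=2k/e^2$, with probability at least $1-\delta$, for all $\rho$,
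$$\beta n\,\mathbb E_{\rho^2}[\mathrm{KL}(\hat q\|q)]\le C-2.$$
If $C\le\sqrt k$, then $(1-\beta)C\le e/\sqrt2<2$, so $C-2\le\beta C$. This gives (9), and (1) follows as in the proof of Theorem 7. ∎

For a uniform prior on at most 100 hypotheses and $\delta=0.05$, every $\rho$ has $C\le13+\ln k$. In that setting the published statement therefore holds for every sample size once $k\ge400$.
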